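\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cdet}{c_{\mathrm{det}}}
\newcommand{\crand}{c_{\mathrm{rand}}}
\allowdisplaybreaks

\begin{document}

\title{Timestomping with a Rarely Updated Cache: Competitive Exponents $4/5$ and $2/3$\\ Under Prompt Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source that keeps a user fresh over $T$ time slots with at most $T_1$ direct updates and $T_2$ cache updates. An oblivious adversary can at any time overwrite the user's packet with the cached one by forging its timestamp. Banerjee, Kaswan and Ulukus analyzed this system with one direct update between consecutive cache updates, and left the general problem open. We remove this restriction and show that their guarantee, whose formula is below $2$ whenever $T_1\geq T_2$, has no constant-factor extension. Assume $1\leq T_2\leq T_1\leq T/8$, let the source observe the adversary with a delay of $D\geq1$ slots, and put $K=T_1/T_2$ and $\Delta=K\min\{1,DT_1/T\}$. We prove that the optimal deterministic competitive ratio for the average age is $\Theta(K^{4/5}+\Delta)$. The optimal randomized ratio is $O(K^{2/3}\ln(2K)+\Delta)$. This bound is tight for each fixed $T_2$, and tight within a factor $O(\ln^{1/3}(2K))$ for all $T_2$. Thus, the exponent of $K$ is $1$ without feedback, $4/5$ with prompt feedback, and $2/3$ with prompt feedback and randomization. With genuine timestamps, the ratio is bounded by a constant.
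\end{abstract}

\section{Introduction}
A cache gives a source a second route to its user, but for time-varying content a cached copy helps only while it is recent. Recency is measured by the age of information, the time since the user's current packet was generated \cite{kaul}. A user with two routes keeps its age low by comparing timestamps. An adversary that forges timestamps, called a timestomping adversary, can therefore make the user trade a fresh packet for a stale one.

Banerjee, Kaswan and Ulukus \cite{bku} posed this as an online problem. Over $T$ slots, the source may send $T_1$ updates to the user and $T_2$ updates to the cache. In each slot, the adversary either stays idle or delivers the cached packet with a current timestamp. They give a deterministic policy with competitive ratio at most
\begin{align}\label{eq:bku}
\frac{1+T_1+T}{1+T_1+T_2+T}\left(1+\frac{T_2}{T_1+1}\right),
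\end{align}
and derive a lower bound from an adversary that flips fair coins. They take $T_1\ll T_2$, allow one direct update between consecutive cache updates, and leave the problem without this restriction open.

Two observations show what the restriction does. First, if timestamps are genuine and $T_1\geq T_2$, evenly spaced direct updates have a constant competitive ratio, just as (\ref{eq:bku}) suggests. Second, the policy of \cite{bku} follows every direct update with a cache update, so the adversary never holds a packet older than the user's. This defense needs $T_2\geq T_1$. Once cache updates are the scarcer resource, the adversary can undo direct updates, and the source must decide whether and when to repair the damage.

Timestomping was introduced to the age literature for gossip networks \cite{ku1,ku2}; see \cite{survey} for a survey. Adversarial channels that erase updates are studied in \cite{bbs,mbs,bu}, and online minimization of age plus transmission cost in \cite{liu,hsu}. In these last two lines of work, a delivered update cannot be taken back. To our knowledge, no competitive bound was known for the model of \cite{bku} when $K=T_1/T_2$ is large.

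In this paper, we treat all budgets with $1\leq T_2\leq T_1\leq T/8$. The source learns each adversarial action after $D\geq1$ slots. Let $\Delta=K\min\{1,DT_1/T\}$ and $\lambda=\ln(2K)$. We prove that the optimal deterministic ratio $\cdet$ and the optimal randomized ratio $\crand$ against an oblivious adversary satisfy
\begin{align}
\cdet&=\Theta\big(K^{4/5}+\Delta\big),\label{eq:main1}\\
\crand&=O\big(K^{2/3}\lambda+\Delta\big),\label{eq:main2}\\
\crand&=\Omega\big((K\lambda)^{2/3}(1+\lambda/T_2)^{1/3}+\Delta\big),\label{eq:main3}
\end{align}
with absolute constants. The last two bounds match for each fixed $T_2$, and always lie within a factor $O(\lambda^{1/3})$ of each other. Without feedback, both ratios are $\Theta(K)$. With prompt feedback, meaning $D\leq K^{-1/3}T/T_1$, randomization lowers the exponent from $4/5$ to $2/3$. The same laws can govern systems with $T_1\ll T_2$ if the cache budget is shared among many caches, see Section~\ref{sec:many}.

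Informally, the ratios are polynomial for the following reason. One well-placed cache update lets an offline schedule ignore a whole burst of attacks. The direct updates it saves later keep the user fairly fresh, when the online source has none left. To save as many, the online source must wait before each repair, and this is costly if the attacks simply stop.

Several of our tools come from elsewhere. Waiting before a repair is a rent-or-buy rule \cite{karlin}. Learning the waiting time with exponential weights \cite{fs} was proposed for disk spin-down in \cite{helmbold}. Giving a learner a price for a budgeted resource, and proving a logarithmic loss with stages of increasing value that stop at an unknown time, are familiar from online knapsack problems, see \cite{bwk}. As in \cite{bku}, our randomized lower bounds use Yao's principle \cite{yao}.

\section{System Model and Problem Formulation}
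In each slot $t=1,\ldots,T$, the source sends a direct update, sends a cache update, or is silent. On every sample path, it sends at most $n=T_1$ direct updates and $m=T_2$ cache updates, in any order. Throughout, we assume
\begin{align}\label{eq:ass}
1\leq T_2\leq T_1\leq T/8.
\end{align}
We write $K=n/m$, $L=T/n$ and $H=T/m=KL$. Note that $K\leq n$, $L\geq 8$ and $mL=T/K$.

The adversary fixes $\sigma\in\{0,1\}^T$ in advance. A slot with $\sigma(t)=1$ is a \emph{forward}. Let $y(t)$ be the last cache update in or before slot $t$, with $y(t)=0$ if there is none. As in \cite{bku}, a forwarded packet is accepted unless a direct update arrives in the same slot. The true generation time of the user's packet is therefore $u(0)=0$ and
\begin{align}
u(t)=\begin{cases}
t, & \text{direct update in slot } t,\\
y(t), & \text{no direct update, } \sigma(t)=1,\\
u(t-1), & \text{otherwise.}
\end{cases}
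\end{align}
At the end of slot $t$, the user has age $v(t)=t+1-u(t)$ and the cache has age $a(t)=t+1-y(t)$. The total age is $J=\sum_{t=1}^T v(t)$, so the average age is $J/T$.

An online policy $\pi$ chooses its action in slot $t$ from its private coins and $\sigma(1),\ldots,\sigma(t-D)$, where $D\geq 1$ is an integer. Policies without feedback, such as the online policies in \cite{bku}, correspond to $D=T$. Let $J^o(\sigma)$ be the least total age of any schedule on $\sigma$. The competitive ratio of $\pi$ is
\begin{align}
c^\pi=\max_\sigma\frac{\E[J^\pi(\sigma)]}{J^o(\sigma)}.
\end{align}
Its infima over deterministic and randomized policies are $\cdet$ and $\crand$. In this notation, $\Delta=K\min\{1,D/L\}$. All implied constants are absolute and are not optimized. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly in the other parameters.

\section{Algorithms and Analysis}
Call slot $t$ \emph{exposed} if there is a forward $\tau\leq t$ with no direct update in $[\tau,t]$. Taking the last such $\tau$, we have
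\begin{align}\label{eq:exposed}
v(t)=t-\tau+a(\tau)\geq a(t).
\end{align}
In an unexposed slot, $u(t)$ is the last direct update, or $0$. A \emph{gap} starts at a forward and ends just before the next forward, or at $T$. A gap that contains no direct update is \emph{skipped}. All slots of a skipped gap are exposed. We begin with two lemmas that are used throughout.

\begin{lemma}\label{lem:basic}
The following hold for every schedule and every $\sigma$.

(a) If an interval of $Y$ slots contains at most $r$ transmissions, then $J\geq Y^2/(2r+2)$. In particular, $J\geq TL/6$.

(b) The slots with $a(t)\leq x$ lie in at most $2m$ intervals of at most $x$ slots each. The number of exposed slots is at most $2\sqrt{mJ}$.
\end{lemma}

\begin{IEEEproof}
(a) Start a new piece of the interval at every transmission. There are at most $r+1$ pieces, and the $i$th slot of a piece has $v\geq i$. The bound follows by convexity. For the whole horizon, use $n+m+1\leq 3n$.

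(b) The cache updates cut the horizon into at most $m+1\leq2m$ pieces, on each of which $a$ grows by one per slot. This gives the first claim. It also shows that the $i$th smallest cache age is at least $i/(2m)$. By (\ref{eq:exposed}), $E$ exposed slots cost at least $E^2/(4m)$.
\end{IEEEproof}

Part (a) also holds when timestamps are genuine. In that case, periodic direct updates keep $v(t)\leq\lceil L\rceil\leq2L$ and are $12$-competitive. The growth in (\ref{eq:main1}) and (\ref{eq:main3}) is thus caused by the forged timestamps.

\begin{lemma}\label{lem:off}
Consider a schedule that may send both kinds of update in one slot. Suppose that it leaves at least $r>0$ direct updates unused, and that its exposed slots have total age at most $V$. Then
\begin{align}
J^o\leq V+2T^2/r.
\end{align}
In particular, $J^o\leq2T^2/r$ if $\sigma$ has at most $n-r$ forwards. Moreover, $J^o\leq4KTL$ for every $\sigma$.
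\end{lemma}

\begin{IEEEproof}
Add direct updates at the multiples of $\lceil T/r\rceil$. This raises no age and exposes no new slot, and every unexposed slot now has age at most $2T/r$. To remove simultaneous updates, move each cache update to the first forward at or after it, or drop it if there is none. This raises no user age. A direct update in such a slot is then redundant and can be deleted.

The second claim follows by placing a direct update on every forward. For the third, send direct and cache updates with periods $\lceil L\rceil$ and $\lceil H\rceil$, so that $v(t)\leq\lceil L\rceil+\lceil H\rceil\leq4KL$.
\end{IEEEproof}

\subsection{A Deterministic Policy}
Both of our policies have the following form, which we call a \emph{timer policy}. Put $\eta=K^{-1/3}$. Divide the horizon into $B=\lceil T/G\rceil$ blocks of $G=\lceil K^{2/3}L\rceil$ slots, the last possibly shorter. Then
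\begin{align}\label{eq:GB}
G+1\leq2K^{2/3}L\leq2\eta T,\qquad B\leq\min\{n,2\eta^2n\}.
\end{align}
In this subsection and the next, a gap also ends at the end of its block. The policy issues three kinds of request.
\begin{enumerate}
\item It requests a direct update in the first slot of each block.
\item It requests a cache update at each multiple of $\lceil2H\rceil$. There are at most $\lfloor m/2\rfloor$ of these.
\item On learning of a forward $\tau$, it picks a real timer $\theta>0$ for that gap. The gap is \emph{long} if its length $g$ exceeds $\theta$. The source knows this by slot $\tau+\lfloor\theta\rfloor+D$. In that slot it requests a direct update, provided that the gap is among the first $n-B$ long gaps.
\end{enumerate}
A direct request is served in the first odd slot at or after it, and a cache request in the first even slot at or after it. Requests served in the same slot are merged. Hence, the policy is feasible and no request waits more than one slot.

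Let $R$ be the number of long gaps, and let $X$ be the sum of $\min\{g,\theta\}$ over all gaps. The last direct update is never more than $G$ slots in the past, and $a(t)\leq3H$. Thus, $v(t)\leq G+1$ in unexposed slots, and $v(t)\leq G+3H$ in exposed slots. In particular, we always have
\begin{align}\label{eq:triv}
J\leq5KTL.
\end{align}
A gap that is not long has at most $g$ exposed slots, and a repaired long gap has at most $\theta+D+1$. Each block has at most one exposed slot before its first forward. If $R\leq n-B$, there are therefore at most $X+2Dn$ exposed slots, and
\begin{align}\label{eq:good}
J\leq\big(2K^{2/3}+6KD/L\big)TL+3HX.
\end{align}

By (\ref{eq:triv}) and Lemma~\ref{lem:basic}, every timer policy is $30K$-competitive. Every ratio is also at least $1$. Hence, \emph{in all proofs below we may assume that $K$ is larger than a suitable absolute constant}, and in the upper bounds we may assume $D\leq L$.

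For the analysis, fix an optimal schedule and write $J^o=\omega TL$. By Lemma~\ref{lem:basic}, $\omega\geq1/6$, and its number of exposed slots satisfies
\begin{align}\label{eq:Eo}
E^o\leq2T\sqrt{\omega/K}.
\end{align}
Suppose that it has $k$ direct updates and $E$ exposed slots in some set of blocks. It skips all but at most $k$ of the gaps there, and the skipped gaps have total length at most $E$. Summing over the gaps in these blocks, we get for any fixed $\theta$
\begin{align}\label{eq:compare}
\sum\mathbf{1}\{g>\theta\}\leq k+\frac{E}{\theta},\quad\ \sum\min\{g,\theta\}\leq k\theta+E.
\end{align}

The deterministic policy $\pi_d$ uses $\theta=K^{-1/5}L$ for every gap, and has one extra rule. Suppose that the first repair it must refuse falls due in slot $t_0\leq T$, and let $Y=T-t_0+1$. It then also requests a cache update in slot $t_0$ and every $\lceil2Y/m\rceil$ slots afterwards. This takes at most $\lceil m/2\rceil$ further cache updates.

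\begin{theorem}\label{thm:detup}
Under (\ref{eq:ass}), $\pi_d$ is $O(K^{4/5}+\Delta)$-competitive.
\end{theorem}

\begin{IEEEproof}
By (\ref{eq:Eo}) and (\ref{eq:compare}),
\begin{align}
HX\leq H(n\theta+E^o)\leq\big(K^{4/5}+2\sqrt{\omega K}\big)TL.
\end{align}
So the right side of (\ref{eq:good}) is $O(K^{4/5}+\Delta)J^o$, which settles the case $R\leq n-B$.

Otherwise, let the first refused gap start at $\tau$, and put $t_0=\tau+\lfloor\theta\rfloor+D$, with $Y=0$ if $t_0>T$. The slots before $\tau$ still obey the bound (\ref{eq:good}). The $O(G)$ slots from $\tau$ to $t_0+G+1$ cost $O(GT)$. In any later slot, the last direct update came after $t_0+1$, so (\ref{eq:exposed}) and the extra rule give $v(t)\leq G+2Y/m+2$. Since $GT=O(K^{2/3})J^o$, it remains to bound $Y^2/m$.

The first $n-B$ long gaps end before $\tau$. The optimal schedule skips at most $E^o/\theta\leq2\sqrt\omega K^{-3/10}n$ of them. It therefore has at most $B+E^o/\theta+m$ transmissions in the last $Y$ slots, and this number plus one is $O(\sqrt\omega K^{-3/10}n)$. Lemma~\ref{lem:basic}(a) and $Y\leq T$ give, respectively,
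\begin{align}
\frac{Y^2}{m}=O\big(\sqrt\omega K^{7/10}\big)J^o,\qquad \frac{Y^2}{m}\leq\frac{K}{\omega}J^o.
\end{align}
The first bound is $O(K^{4/5})J^o$ if $\omega\leq K^{1/5}$, and the second is if $\omega>K^{1/5}$.
\end{IEEEproof}

\subsection{A Randomized Policy}
The timer policy $\pi_r$ learns its timers. It runs in phases $j=0,1,\ldots$, each made of whole blocks. Phase $j$ has a \emph{price} $\nu_j=4L\cdot2^{-j}$, which is the waiting time that the policy will trade for one direct update. It also has a \emph{quota}
\begin{align}
q_0=(240+4\ln K)\eta T,\qquad q_j=240\eta T\quad(j\geq1).
\end{align}
Let $h=\lceil\log_2K\rceil$. In a block with price $\nu$, the candidate timers are $\nu2^{-i}$ for $0\leq i\leq h$. The loss of timer $\theta$ on a gap of length $g$ is
\begin{align}
\mathbf{1}\{g>\theta\}+\min\{g,\theta\}/\nu\ \in[0,2].
\end{align}
For each gap, the policy draws $\theta$ with probability proportional to $e^{-\eta C(\theta)/2}$, where $C(\theta)$ is the total loss of $\theta$ on the earlier gaps of the same block. Let $\bar R_b$ and $\bar X_b$ be the contributions of block $b$ to $R$ and $X$, averaged over these draws. Phase $j$ ends with the first block at which its sum of $\bar X_b$ reaches $q_j$.

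When the source learns of a forward, it knows all earlier gaps, so this is an online policy. The phases and the distributions depend on $\sigma$ alone. For fixed $\sigma$, the timers are therefore independent.

We use the following form of \cite[Theorem~2]{fs}. With $h+1$ experts, losses in $[0,1]$, uniform initial weights and update factor $e^{-\eta}$, exponential weights has expected total loss at most $(\eta C^*+\ln(h+1))/(1-e^{-\eta})$, where $C^*$ is the total loss of the best expert. Apply this to half of our losses, and use $\eta/(1-e^{-\eta})\leq1+\eta\leq2$. If $C_b^*$ is the least total loss of a candidate in block $b$, then
\begin{align}\label{eq:hedge}
\bar R_b+\frac{\bar X_b}{\nu}\leq(1+\eta)C_b^*+\frac{4\ln(h+1)}{\eta}.
\end{align}

Let the optimal schedule have $k_b$ direct updates and $E_b$ exposed slots in block $b$, and put $z_b=\max\{\sqrt{E_b/G},1/K\}\leq1$. The next lemma compares $C_b^*$ with $k_b$. The coefficient of $k_b$ is exactly one, which is what lets the policy meet a hard budget.

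\begin{lemma}\label{lem:comp}
(a) $C_b^*\leq\min\{2G/\nu,\ k_b+5Gz_b/\nu\}$.

(b) If $K$ is large and $\omega\leq K^{1/3}/\ln K$, then $G\sum_bz_b\leq12\eta T$.
\end{lemma}

\begin{IEEEproof}
(a) The timer $\nu$ gives at most $G/\nu$ long gaps and waiting time at most $G$, so $C_b^*\leq2G/\nu$. This proves the claim if $k_b\geq2G/\nu$. Otherwise, choose a candidate $\theta\in[z_b\nu/2,z_b\nu]$. By (\ref{eq:compare}) and $E_b\leq z_b^2G$,
\begin{align}
C_b^*\leq k_b+\frac{E_b}{\theta}+\frac{k_b\theta}{\nu}+\frac{E_b}{\nu}\leq k_b+(2+2+1)\frac{Gz_b}{\nu}.
\end{align}

(b) We have $G\sum_bz_b\leq GB/K+\sum_b\sqrt{GE_b}$, and $GB/K\leq2\eta T$. Let $b'\leq b$ be the latest block that is the first block or contains a cache update of the optimal schedule. Let $i_b$ be the number of blocks strictly between $b'$ and $b$. At most $4m$ blocks have $i_b=0$, and they contribute at most $4mG\leq8\eta T$.

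In any other block, the cache age is at least $i_bG$. Hence, $\sum_bi_bGE_b\leq J^o$. Each positive value of $i_b$ occurs at most $2m$ times. Separating the values above $K$,
\begin{align}
\sum_{b:\,i_b\geq1}\frac1{i_b}\leq2m(1+\ln K)+\frac BK\leq3m\ln K.
\end{align}
By the Cauchy--Schwarz inequality, these blocks contribute at most $\sqrt{3mJ^o\ln K}\leq2\eta T$.
\end{IEEEproof}

\begin{theorem}\label{thm:randup}
Under (\ref{eq:ass}), $\pi_r$ is $O(K^{2/3}\ln(2K)+\Delta)$-competitive against an oblivious adversary.
\end{theorem}

\begin{IEEEproof}
If $\omega>K^{1/3}/\ln K$, the claim follows from (\ref{eq:triv}). Assume otherwise, so that $E^o\leq2\eta T$ by (\ref{eq:Eo}).

First, we bound the waiting time. All timers in phase $j$ are at most $\nu_j$. By (\ref{eq:compare}), the phase contributes at most $n\nu_j+E^o\leq4T2^{-j}+2\eta T$ to $X$. Once $2^j\geq K^{1/3}$, this is below $q_j$ and the phase never ends. So there are $O(\ln K)$ phases. Each contributes at most $q_j+G$ to $\E[X]$, whence
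\begin{align}\label{eq:X}
H\,\E[X]=O(H\eta T\ln K)=O(K^{2/3}\ln K)\,TL.
\end{align}

Next, we show that $\E[R]\leq(1-3\eta)n$. By (\ref{eq:GB}), the last terms of (\ref{eq:hedge}) add up to at most $8\eta n\ln(h+1)$. Let $f$ be the phase of the last block. If $f=0$, the first bound of Lemma~\ref{lem:comp}(a) and $GB\leq(1+2\eta)T$ give $\E[R]\leq(1/2+o(1))n$. If $f\geq1$, the phases before $f$ have all reached their quotas. Their terms $\bar X_b/\nu$ add up to at least
\begin{align}
\sum_{j<f}\frac{q_j}{\nu_j}&\geq\frac{240\eta T}{\nu_{f-1}}+\frac{4\eta T\ln K}{\nu_0}\nonumber\\
&=\frac{120\eta T}{\nu_f}+\eta n\ln K.
\end{align}
Every price used is at least $\nu_f$, so Lemma~\ref{lem:comp} gives
\begin{align}
(1+\eta)\sum_bC_b^*\leq(1+\eta)n+\frac{120\eta T}{\nu_f}.
\end{align}
When we sum (\ref{eq:hedge}) over the blocks, the terms in $\nu_f$ cancel. We obtain
\begin{align}
\E[R]\leq n-\eta n\big(\ln K-1-8\ln(h+1)\big),
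\end{align}
which is at most $(1-3\eta)n$ for large $K$.

Finally, $R$ is a sum of independent indicators, so its variance is at most $n$. Since $B\leq2\eta n$, Chebyshev's inequality gives
\begin{align}
\Pr[R>n-B]\leq\frac{1}{\eta^2n}\leq K^{-1/3}.
\end{align}
By (\ref{eq:triv}), this event adds at most $5K^{2/3}TL$ to $\E[J]$. Outside it, we use (\ref{eq:good}) and (\ref{eq:X}). The theorem follows since $J^o\geq TL/6$.
\end{IEEEproof}

\subsection{Lower Bounds for Delayed and Deterministic Policies}
We use the easy direction of Yao's principle. If $\sigma$ is random and independent of the coins of $\pi$, then
\begin{align}\label{eq:yao}
c^\pi\geq\E[J^\pi(\sigma)]\,/\,\E[J^o(\sigma)].
\end{align}

\begin{theorem}\label{thm:delay}
Under (\ref{eq:ass}), $\cdet\geq\crand=\Omega(\Delta)$.
\end{theorem}

\begin{IEEEproof}
Let each slot be a forward independently with probability $p=1/(4L)$. By Chebyshev's inequality, there are more than $n/2$ forwards with probability at most $4/n$. Lemma~\ref{lem:off} gives $\E[J^o]\leq4TL+(4/n)4KTL\leq20TL$.

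Put $d=\min\{D,\lfloor L/4\rfloor\}$. Call a slot $t\geq d$ \emph{open} if $a(t)>H/8$ and there is no direct update in $(t-d,t]$. By Lemma~\ref{lem:basic}(b), at least $T-T/4-nd-d\geq T/4$ slots are open. Whether $t$ is open is determined by the coins and $\sigma(1),\ldots,\sigma(t-D)$. Given that it is open, $(t-d,t]$ contains a forward with probability $1-(1-p)^d\geq pd/2$, and then $t$ is exposed. Thus,
\begin{align}
\E[J^\pi]\geq\frac T4\cdot\frac{pd}{2}\cdot\frac H8=\frac{KTd}{256}.
\end{align}
Since $d\geq\min\{D,L/8\}$, the claim follows from (\ref{eq:yao}).
\end{IEEEproof}

\begin{theorem}\label{thm:detlow}
Under (\ref{eq:ass}), $\cdet=\Omega(K^{4/5})$ for every $D\geq1$.
\end{theorem}

\begin{IEEEproof}
Since $\Delta\geq K/L$, Theorem~\ref{thm:delay} lets us assume $L\geq K^{1/5}$. Fix a deterministic policy. Call slot $t$ \emph{old} if $a(t)>H/8$, and \emph{bad} if it is old and has no direct update. Both properties are determined by $\sigma(1),\ldots,\sigma(t-1)$. We can therefore build $\sigma$ slot by slot, forwarding exactly in the first slot of every maximal run of bad slots.

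Every bad slot is exposed. There are at least $T-T/4-n\geq T/2$ of them, so
\begin{align}\label{eq:detcost}
J^\pi(\sigma)\geq KTL/16.
\end{align}
A run that ends before $T$ is immediately followed by a transmission. Hence, $\sigma$ has at most $n+m+1$ forwards. Let $k=\lfloor n/2\rfloor$, and let $Z$ be the total length of the first $k$ runs, or of all runs if there are fewer.

Suppose first that $Z\geq K^{-1/5}T$. Delete all later forwards. The policy acts as before until these runs end, and pays at least $ZH/8\geq K^{4/5}TL/8$. The new sequence has at most $n/2$ forwards, so its optimum is at most $4TL$. The ratio is at least $K^{4/5}/32$.

Suppose now that $Z<K^{-1/5}T$. Then $Z<T/2$, so there are more than $k$ runs. Up to the end of run $k$, there are at most $Z+n\leq2K^{-1/5}T$ old slots, and they form at most $m+1$ intervals. Cut these intervals into pieces of at most $W=\lceil K^{3/5}L\rceil$ slots. The number of pieces needed is at most
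\begin{align}
2K^{-1/5}T/W+m+1\leq4K^{1/5}m.
\end{align}
The pieces contain $k$ forwards. Choose the $m$ pieces with the most forwards, or all pieces if there are fewer. They contain at least $k/(4K^{1/5})\geq nK^{-1/5}/12$ forwards.

Offline, update the cache in the first slot of each chosen piece, and send a direct update in its last slot. Also send a direct update on every forward outside the chosen pieces. The number of unused direct updates is at least
\begin{align}
nK^{-1/5}/12-2m-1\geq nK^{-1/5}/24.
\end{align}
All exposed slots lie in chosen pieces and have age at most $W$. By Lemma~\ref{lem:off},
\begin{align}
J^o(\sigma)\leq mW^2+48K^{1/5}TL\leq52K^{1/5}TL.
\end{align}
Together with (\ref{eq:detcost}), this proves the theorem.
\end{IEEEproof}

Theorems~\ref{thm:detup}, \ref{thm:delay} and \ref{thm:detlow} give (\ref{eq:main1}).

\subsection{A Universal Lower Bound}
The last construction relied on predicting the source. We now give one that applies to every online policy.

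\begin{theorem}\label{thm:randlow}
Under (\ref{eq:ass}), for every $D\geq1$ and with $\lambda=\ln(2K)$,
\begin{align}
\crand=\Omega\big((K\lambda)^{2/3}(1+\lambda/T_2)^{1/3}\big).
\end{align}
\end{theorem}

We define the adversarial sequences here, and bound the numerator and the denominator of (\ref{eq:yao}) in the next two subsections. Put $\epsilon=2^{-16}$ and
\begin{align}
s=\Big\lfloor\frac{\log_2K}{40}\Big\rfloor,\qquad\Lambda=\max\Big\{1,\Big\lfloor\frac{\epsilon s}{m}\Big\rfloor\Big\}.
\end{align}
We must show that $\crand=\Omega(\rho)$, where
\begin{align}
\rho=(K^2s^2\Lambda)^{1/3}=K^{2/3+o(1)}.
\end{align}
If $L<K^{3/10}$, then $\Delta>K^{7/10}\geq\rho$ and Theorem~\ref{thm:delay} applies. So assume $L\geq K^{3/10}$.

Let $w$ be the largest power of two with $w\leq\rho L/(s\Lambda)$, and put $Q=mw\Lambda$. Let $p_0$ be the smallest number of the form $2^i$, $i\in\mathbb{Z}$, with $p_0Q\geq nK^{-1/10}$. For $1\leq j\leq s$, define
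\begin{align}
p_j=2^jp_0,\qquad\mu_j=p_jQ,\qquad S_j=\lfloor\mu_j/64\rfloor.
\end{align}
Finally, let $P=\lfloor H/(3s)\rfloor\geq H/(4s)$. We have $2^\Lambda\leq2^s\leq K^{1/40}$, $w=K^{2/3+o(1)}L$ and $p_0=K^{7/30+o(1)}/L$. For large $K$, it follows that
\begin{gather}
2^\Lambda w\leq P,\qquad2^\Lambda p_s\leq1/2,\qquad p_0w\geq1,\label{eq:par1}\\
nK^{-1/10}\leq\mu_j\leq128S_j,\qquad2^\Lambda\mu_j\leq2nK^{-1/20}.\label{eq:par2}
\end{gather}

Divide the first $smP\leq T/3$ slots into $s$ \emph{stages}, each made of $m$ frames of $P$ slots. The first $2^\Lambda w$ slots of a frame form its \emph{episode}. We use the following coupled random sequences, for $1\leq j\leq s$.
\begin{itemize}
\item In $\sigma^0$, each episode slot of stage $i$ is a forward independently with probability $p_i$, for $1\leq i\leq s$. There are no other forwards.
\item The sequence $\bar\sigma^j$ keeps only the forwards of $\sigma^0$ in stages $1,\ldots,j$. Let $N_j$ be their number. It adds $\max\{0,n-S_j-N_j\}$ \emph{middle} forwards, spaced $\lfloor L/4\rfloor$ apart from slot $\lfloor T/3\rfloor+1$.
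\item The sequence $\sigma^j$ adds to $\bar\sigma^j$ another $2S_j$ \emph{final} forwards, spaced $\lfloor T/(8S_j)\rfloor$ apart from slot $\lfloor2T/3\rfloor+1$.
\end{itemize}
The middle and the final forwards each occupy at most $T/4$ slots, including one spacing after the last of them. Also,
\begin{align}\label{eq:N}
\E[N_j]\leq2^{\Lambda+1}\mu_j/\Lambda\leq n/4.
\end{align}

\subsection{Age of an Online Policy}
\begin{lemma}\label{lem:on}
Let $\gamma=2^{-27}$ and let $K$ be large. Every online policy $\pi$ satisfies at least one of the following:

(i) $\E[J^\pi(\sigma^0)]\geq\gamma\rho TL$;

(ii) $\E[J^\pi(\bar\sigma^j)]\geq\gamma\rho K^{1/10}TL$ for some $1\leq j\leq s$;

(iii) $\E[J^\pi(\sigma^j)]\geq\gamma KTL$ for some $1\leq j\leq s$.
\end{lemma}

\begin{IEEEproof}
Assume that (ii) and (iii) fail. Run $\pi$ with the same coins on all the sequences. Since $\sigma^j$ has at least $n+S_j$ forwards, $\pi$ skips at least $S_j$ of its gaps. We first show that, on average, many of these lie inside episodes.

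A skipped middle gap gives at least $L/8$ exposed slots before the first final forward. These slots are also exposed on $\bar\sigma^j$. By Lemma~\ref{lem:basic}(b) and Jensen's inequality, the expected number of such gaps is at most
\begin{align}
\frac{16}{L}\sqrt{m\gamma\rho K^{1/10}TL}=nK^{-7/60+o(1)}=o(S_j).
\end{align}
A skipped final gap gives at least $T/(16S_j)$ exposed slots. The expected number of these gaps is at most
\begin{align}
\frac{32S_j}{T}\sqrt{m\gamma KTL}=32\sqrt\gamma\,S_j\leq\frac{S_j}{4}.
\end{align}
At most $sm=o(S_j)$ gaps start at the last forward of an episode.

Every other skipped gap ends in a \emph{hit}, that is, an exposed slot $t$ such that $t+1$ is a forward in the same episode. Call a slot \emph{fresh} if $a(t)\leq\epsilon H$, and \emph{stale} otherwise. Let $F_j$ and $U_j$ count the fresh and the stale hits in stages $1,\ldots,j$. These counts are the same on $\sigma^j$ and on $\sigma^0$. On every sample path, $\min\{F_j,S_j\}+U_j$ and the three counts above add up to at least $S_j$. Taking expectations, dividing by $S_j$, and summing over $j$,
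\begin{align}\label{eq:hits}
\sum_{j=1}^s\E\Big[\min\Big\{\frac{F_j}{S_j},1\Big\}\Big]+\sum_{j=1}^s\frac{\E[U_j]}{S_j}\geq\frac s2.
\end{align}

From now on, consider the run on $\sigma^0$. Let $e_i$ be the expected number of stale exposed episode slots in stage $i$. Whether slot $t$ is stale and exposed is independent of $\sigma^0(t+1)$. Hence, $\E[U_j]\leq\sum_{i\leq j}p_ie_i$, and
\begin{align}\label{eq:stale}
\sum_{j=1}^s\frac{\E[U_j]}{S_j}\leq\frac{128}{Q}\sum_{i}e_i\sum_{j\geq i}2^{i-j}\leq\frac{256}{Q}\sum_ie_i.
\end{align}

We claim that the first sum in (\ref{eq:hits}) is at most $s/4$. By Lemma~\ref{lem:basic}(b), the fresh slots lie in at most $2m$ intervals of at most $\epsilon H$ slots. Each interval meets at most $4\epsilon s+2$ frames and at most $4\epsilon s/m+2$ consecutive stages.

If $\Lambda=1$, there are at most $2m(4\epsilon s+2)2w=(16\epsilon s+8)Q$ fresh episode slots. The argument for (\ref{eq:stale}), applied to fresh slots, bounds the sum by $256(16\epsilon s+8)\leq s/4$.

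If $\Lambda\geq2$, then $2m\leq m\Lambda\leq\epsilon s$. By (\ref{eq:N}) and Chebyshev's inequality, $\Pr[N_i>2^{\Lambda+1}\mu_i]\leq1/\mu_i$. So, with probability $1-o(1)$, we have $N_i\leq2^{\Lambda+1}\mu_i$ for all $i$. Mark $j$ if one of the stages $j-\Lambda-11,\ldots,j$ contains a fresh slot. The number of marked indices is at most
\begin{align}
2m(4\epsilon s/m+\Lambda+13)\leq23\epsilon s.
\end{align}
If $j$ is unmarked, then $F_j\leq N_{j-\Lambda-12}$, where $N_i=0$ for $i\leq0$. On the event above, this is at most $2^{-11}\mu_j\leq S_j/16$. The sum is therefore at most $23\epsilon s+s/16+o(s)\leq s/4$, which proves the claim.

Now (\ref{eq:hits}) and (\ref{eq:stale}) give $\sum_ie_i\geq sQ/1024$. A stale exposed slot costs at least $\epsilon H$, and $Q\geq m\rho L/(2s)$. Hence, $\E[J^\pi(\sigma^0)]\geq\epsilon\rho TL/2048$, which is (i).
\end{IEEEproof}

\subsection{Upper Bounds on the Offline Optimum}
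\begin{lemma}\label{lem:opt}
For large $K$ and $1\leq j\leq s$,
\begin{align}
\E[J^o(\sigma^0)]&=O(TL),\\
\E[J^o(\bar\sigma^j)]&=O(K^{1/10}TL),\\
\E[J^o(\sigma^j)]&=O(KTL/\rho).
\end{align}
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:N}), $\Pr[N_s>n/2]\leq4/n$. Since $J^o\leq4KTL$, this event contributes $O(TL)$ to each expectation. Outside it, $\sigma^0$ has at most $n/2$ forwards, $\bar\sigma^j$ has $n-S_j$, and $\sigma^j$ has $n+S_j$. The first two bounds follow from Lemma~\ref{lem:off} and (\ref{eq:par2}).

For $\sigma^j$, update the cache in the first slot of each of the $m$ episodes of stage $j$. For $1\leq r\leq\Lambda$, let \emph{layer} $r$ of such an episode consist of its positions in $(2^{r-1}w,2^rw]$. Cut the layer into cells of $\ell=2^{-r}/p_j$ slots. By (\ref{eq:par1}), $\ell$ is a power of two between $2$ and $w$, so there are exactly $4^rwp_j/2$ cells. Call a cell \emph{crowded} if it contains at least two forwards. Since $\ell p_j=2^{-r}\leq1/2$, the probability of this is at least
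\begin{align}
\binom\ell2p_j^2(1-p_j)^{\ell-2}\geq\frac{4^{-r}}{8},
\end{align}
and at most $\binom\ell2p_j^2\leq4^{-r}/2$. The expected number of crowded cells in a layer is thus between $wp_j/16$ and $wp_j/4$. The total over the $m\Lambda$ layers is a sum of independent indicators with mean at least $\mu_j/16$. It is below $2S_j\leq\mu_j/32$ with probability at most $64/\mu_j$, and this event contributes $O(K^{1/10}TL)$.

Send a direct update in the last slot of each crowded cell, and on every forward outside the crowded cells. Each crowded cell saves at least one update. Outside the two exceptional events, at least $S_j$ direct updates therefore remain unused. Only slots in crowded cells are exposed. A crowded cell in layer $r$ has at most $\ell$ exposed slots, each of age at most $2^rw$, so they cost at most $w/p_j$. The expected total age of the exposed slots is at most
\begin{align}
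m\Lambda\cdot\frac{wp_j}{4}\cdot\frac{w}{p_j}\leq\frac{m\rho^2L^2}{s^2\Lambda}=\frac{KTL}{\rho}.
\end{align}
Lemma~\ref{lem:off} adds $2T^2/S_j=O(K^{1/10}TL)$. Since $K^{1/10}\leq K/\rho$, the third bound follows.
\end{IEEEproof}

In each of the three cases of Lemma~\ref{lem:on}, the corresponding bound of Lemma~\ref{lem:opt} and (\ref{eq:yao}) give $c^\pi=\Omega(\rho)$. This proves Theorem~\ref{thm:randlow}, and with Theorem~\ref{thm:delay} it gives (\ref{eq:main3}).

\subsection{Several Caches}\label{sec:many}
Cache updates can be scarce even when $T_1\ll T_2$. Suppose that there are $M\leq T_2$ caches. In a slot without a direct update, the source may update any set of caches, at one unit of the budget $T_2$ per cache. A forward delivers the oldest of the $M$ cached packets with a current timestamp.

\begin{corollary}
This system has the same optimal competitive ratios as the single-cache system with cache budget $\lfloor T_2/M\rfloor$. If $\lfloor T_2/M\rfloor\leq T_1\leq T/8$, then (\ref{eq:main1})--(\ref{eq:main3}) hold for it with $\lfloor T_2/M\rfloor$ in place of $T_2$.
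\end{corollary}

\begin{IEEEproof}
A single-cache schedule is reproduced by updating all caches together. Conversely, take an $M$-cache schedule with generation times $y_i(t)$, and keep its direct updates. Update the single cache in slot $t$ whenever $\min_iy_i(t)>y(t-1)$. By induction, $y(t)\geq\min_iy_i(t)$, so no user age increases. In such a slot, $\min_iy_i$ has just increased, so there is no direct update. Moreover, all $M$ caches were updated in $(y(t-1),t]$, so there are at most $\lfloor T_2/M\rfloor$ such slots. Both conversions are causal, and they apply to online and offline schedules alike.
\end{IEEEproof}

\section{Conclusion}
We studied the model of \cite{bku} without its restriction on the order of updates, for $1\leq T_2\leq T_1\leq T/8$. In this range, an adversary that only withholds packets costs the source a constant factor, while one that forges timestamps costs a power of $K=T_1/T_2$. The optimal ratio is $\Theta(K)$ without feedback. With prompt feedback, it is $\Theta(K^{4/5})$ for deterministic policies and $K^{2/3+o(1)}$ for randomized policies against an oblivious adversary. For each fixed $T_2$, the latter ratio is $\Theta(K^{2/3}\ln(2K))$. When $T_2$ grows, our two randomized bounds differ by a factor of order at most $\ln^{1/3}(2K)$, and we have not closed this gap. Since $\pi_r$ updates the cache periodically, it is natural to ask whether adaptive cache updates improve its logarithmic factor in that case.

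\end{document}
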